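# Exact energy budgets for an output consensus protocol of descriptor multiagent systems with switching connected topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much control energy the protocol of Xi, Wang, Yang and Yang needs to bring identical descriptor agents to output consensus. The switching set is finite, and the gains are constant but of unrestricted size. Firstly, suppose that every topology has a directed spanning tree, the switching has a dwell time, and only the initial outputs are constrained. A necessary and sufficient condition is then proved, with the budget threshold in closed form. Next, suppose that the initial state disagreement lies in an ellipsoid and that the topologies have spanning trees and a common left null vector. For impulse-free stabilizable agents, three linear matrix inequalities of agent size are then necessary and sufficient, without a dwell time. If these topologies are balanced, no linear time-invariant protocol based on relative outputs has a lower threshold. Furthermore, for jointly connected undirected topologies with a dwell time and constrained initial outputs, an explicit sufficient budget is obtained under the necessary structural conditions and a bound on the instability of the agents. It is exact in two cases. Finally, two examples are solved in closed form.

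## I. Introduction

Consensus protocols drive a group of agents to agreement by using information from neighbors. When the agents obey algebraic constraints as well as differential equations, they form a descriptor multiagent system, and the closed loop must also be regular and impulse-free. When their energy supply is limited, one needs to know whether a budget fixed in advance is enough.

Xi, Wang, Yang and Yang [1] posed this problem for output consensus. They proposed a dynamic protocol in which neighbors exchange protocol variables, and gave sufficient matrix inequalities for two types of undirected topologies: switching connected ones [1, Theorem 2] and jointly connected ones [1, Theorem 3]. Both criteria are nonlinear in their variables and implicitly require the instantaneous output to determine all observable dynamic states. The second also requires Lyapunov stable agents. Later work on intermittent interactions again gives sufficient conditions [2].

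For normal agents and fixed topologies, more is known about the least energy. Thunberg and Hu [3] solved the problem without a communication constraint, and the optimal law uses the complete graph. Zhang and Hu [4] showed that a static Riccati design on an undirected graph comes within a factor $\sigma^2/(2\sigma-1)$ of this optimum, where $\sigma$ is the Laplacian eigenratio. Chen and Chen [5] optimized an approximation of the energy. Jiao, Trentelman and Camlibel [6] gave sufficient conditions for a related $H_2$ problem with output feedback. For a single plant, exact matrix inequality conditions for linear quadratic output feedback are due to Balandin and Kogan [7].

For jointly connected topologies, Scardovi and Sepulchre [8] synchronized polynomially unstable agents by dynamic coupling. Wang, Zhu and Feng [9] allowed exponential instability below a margin defined by products of projectors, and Chen, Liu and Huang [10] recently obtained the leader-following counterpart. These results concern convergence, not energy.

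We know of no necessary and sufficient budget condition for the problem of [1]. Three questions arise: (i) When can a budget be guaranteed from the initial outputs alone, and what is the threshold? (ii) What is the threshold when unstable states are hidden from the instantaneous output? (iii) How much energy do directed links and temporary disconnection cost?

This paper keeps the protocol of [1]. Theorem 2 answers (i) for switching digraphs with spanning trees and a dwell time. The network enters the threshold only through the left null vectors of the Laplacians. For balanced graphs, a finite threshold equals the centralized optimum, so there is no eigenratio factor. Theorem 3 answers (ii) for ellipsoidal initial sets when the left null vector is common to all topologies. The two theorems also quantify the cost of directed links. Theorem 4 bounds the cost of disconnection for undirected graphs within the instability margin of [9]. Under the hypotheses of [1, Theorem 3], it shows that every positive budget suffices.

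## II. Problem description

Consider $N\ge2$ agents $E\dot x_m=Ax_m+Bu_m$, $y_m=Cx_m$. The unobservable component affects neither the outputs nor the protocol. As in [1], we leave it out and study the observable component

$$
E_o\dot x_{om}=A_ox_{om}+B_ou_m,\qquad y_m=C_ox_{om}. \tag{1}
$$

Here $x_{om}\in\mathbb R^h$, $r=\operatorname{rank}E_o\ge1$, and $[(sE_o-A_o)^T,\ C_o^T]$ has rank $h$ for all $s\in\mathbb C$. The protocol and the energy of [1] are

$$
\begin{aligned}
E_o\dot z_m&=(A_o+B_oK_u)z_m+K_z\sum_j w_{mj,\kappa(t)}\big(y_j-y_m-C_o(z_j-z_m)\big),\\
u_m&=K_uz_m,\qquad J_{\rm e}=\sum_{m=1}^N\int_0^\infty u_m^TMu_m\,dt,\qquad M=M^T>0 .
\end{aligned}\tag{2}
$$

The weights are nonnegative, and $w_{mj,i}>0$ means that topology $i$ has an edge from $j$ to $m$. The Laplacian of topology $i$ is $L_i$. The signal $\kappa$ is right-continuous, takes values in a finite set $\chi$, and switches finitely often on bounded intervals. It has *dwell time* $T_{\rm d}$ if every interval of constancy, including the first, has length at least $T_{\rm d}$.

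The quantities $E_ox_{om}$ and $E_oz_m$ are continuous at switches, and $E_oz_m(0)=0$. All gains designed below give $z_m(0)=0$, as in [1].

Variables without an agent index are stacked over the agents. An $N\times N$ network matrix $R$ acts on them as $R\otimes I$, and an agent matrix $S$ acts as $I_N\otimes S$. These two actions commute. We write $|v|_S^2=\sum_m v_m^TSv_m$ and $\Pi=I_N-N^{-1}\mathbf 1\mathbf 1^T$. The Moore–Penrose inverse of $S$ is $S^+$.

**Definition 1** [11]. A pair $(E,A)$ is *regular and impulse-free* if $\det(sE-A)$ is a nonzero polynomial of degree $\operatorname{rank}E$.

For such a pair, a solution of $E\dot x=Ax$ starts at $x_0$ exactly when $Ax_0\in\operatorname{im}E$. Each prescribed value of $Ex(0)$ in $\operatorname{im}E$ determines one solution, which is smooth [11].

**Lemma 1.** *If the closed loop (1), (2) is regular and impulse-free for some topology, then so are $(E_o,A_o)$ and $(E_o,A_o+B_oK_u)$.*

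*Proof:* The closed loop is block triangular in the variables $(z,x_o-z)$. Triangularizing the Laplacian, whose eigenvalues are $\lambda_1=0,\lambda_2,\dots,\lambda_N$, gives the determinant

$$
\det(sE_o-A_o-B_oK_u)^N\prod_{m=1}^N\det(sE_o-A_o-\lambda_mK_zC_o).
$$

Each of the $2N$ factors has degree at most $r$, and the product has degree $2Nr$. Hence every factor has degree $r$. ∎

The following condition, which is also Condition (I) of [1], is therefore necessary. **It is assumed from now on.**

**(I)** $(E_o,A_o)$ is regular and impulse-free.

There are then nonsingular $U_1,U_2$ such that [11]

$$
U_1E_oU_2=\begin{bmatrix}I_r&0\\0&0\end{bmatrix},\quad
U_1A_oU_2=\begin{bmatrix}A_1&0\\0&I\end{bmatrix},\quad
U_1B_o=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad
C_oU_2=[C_1,\ C_2].
$$

The static part of $U_2^{-1}x_{om}$ equals $-B_2u_m$. Its dynamic part $\xi_m\in\mathbb R^r$ satisfies

$$
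\dot\xi_m=A_1\xi_m+B_1u_m,\qquad y_m=C_1\xi_m+Du_m,\qquad D=-C_2B_2, \tag{3}
$$

and $(A_1,C_1)$ is observable. We call $C_1\xi(0)$ the *initial output*. It equals $y(0)$ whenever $z(0)=0$.

**Definition 2.** Fix a class of switching signals. The gains $K_u,K_z$ are *admissible* if the closed loop is regular and impulse-free for every topology, and if $\Pi y(t)\to0$ and $J_{\rm e}<\infty$ for every signal and every $\xi(0)$. Given $J_{\rm e}^*>0$, system (1) is *limited-budget output consensualizable on* $\mathcal X\subseteq\mathbb R^{Nr}$ if some admissible gains satisfy

$$
\sup_{\kappa}\ \sup_{\xi(0)\in\mathcal X}J_{\rm e}<J_{\rm e}^* .
$$

The *threshold* is the infimum of the left side over admissible gains. Using a nonstrict inequality, as in [1], can change the answer only when the budget equals the threshold.

Two more conditions will appear.

**(II)** $(A_1,B_1)$ is stabilizable.

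**(III)** $\mathrm e^{A_1t}v\to0$ for every $v\in\ker C_1$.

Under (II), for each $\varepsilon>0$ the equation

$$
A_1^TP_\varepsilon+P_\varepsilon A_1-P_\varepsilon B_1M^{-1}B_1^TP_\varepsilon+\varepsilon I=0 \tag{4}
$$

has a unique solution $P_\varepsilon>0$. Put $K_\varepsilon=-M^{-1}B_1^TP_\varepsilon$, $G_\varepsilon=K_\varepsilon^TMK_\varepsilon$ and $A_\varepsilon=A_1+B_1K_\varepsilon$. By standard linear quadratic theory, $A_\varepsilon$ is Hurwitz and $P_\varepsilon$ is nondecreasing in $\varepsilon$. Thus $P=P_0=\lim_{\varepsilon\downarrow0}P_\varepsilon\ge0$ exists and solves (4) with $\varepsilon=0$.

For $\varepsilon\ge0$, completing the square along $\dot\eta=A_1\eta+B_1v$ gives

$$
\frac{d}{dt}|\eta|_{P_\varepsilon}^2+|v|_M^2=|v-K_\varepsilon\eta|_M^2-\varepsilon|\eta|^2. \tag{5}
$$

The next facts are known from low-gain design [12].

**Lemma 2.** *Under (II), $P$ vanishes on the stable subspace of $A_1$. If $A_1$ has no eigenvalue with positive real part, then $P=0$.*

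*Proof:* With $\varepsilon=0$ and $v=0$, identity (5) shows that $|\eta|_P^2$ is nondecreasing. It is therefore zero if $\eta\to0$.

For the second claim, suppose that $P\ne0$. By (4), $\ker P$ is $A_1$-invariant. On the quotient we obtain a stabilizable pair $(\bar A,\bar B)$ and a solution $\bar P>0$ of the same equation. Multiplying it by $\bar P^{-1}$ and taking traces gives

$$
0\ge2\operatorname{tr}\bar A=\operatorname{tr}(\bar BM^{-1}\bar B^T\bar P)\ge0 .
$$

Hence $\bar B=0$ and $\operatorname{tr}\bar A=0$, which contradicts stabilizability. ∎

## III. Problem transformation

This section first derives constraints on the energy that hold for all admissible gains. It then reduces the design problem to an estimate for an error system.

If topology $i$ has a directed spanning tree, there is a unique $\pi_i$ with $\pi_i^TL_i=0$ and $\pi_i^T\mathbf 1=1$, and its entries are nonnegative. The topology is *balanced* if $\pi_i=\mathbf 1/N$, which holds for connected undirected graphs.

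Let $\Pi_i=I_N-\mathbf 1\pi_i^T$ and $d_i=\pi_i-\mathbf 1/N$. Then $\Pi_i=\Pi_i\Pi$ and $\Pi_i^T\Pi_i=\Pi+Nd_id_i^T$. Since $d_i\perp\mathbf 1$,

$$
\max\{|\Pi_ia|^2:\ a\perp\mathbf 1,\ |a|=1\}=1+N|d_i|^2=N|\pi_i|^2\in[1,N]. \tag{6}
$$

For a constant signal, protocol (2) is a special case of

$$
E_c\dot z=A_cz+B_c\Pi y,\qquad u=C_cz,\qquad E_cz(0)=0. \tag{7}
$$

In (7), $z$ has any finite dimension and the matrices act on the whole network. This class contains all proper finite-dimensional linear time-invariant controllers driven by relative outputs, including centralized ones. Admissibility is defined as in Definition 2.

For an admissible protocol and a fixed signal, the input $u^v$ generated by $\xi(0)=v$ is linear in $v$. Define the *energy matrix* $\mathcal W\ge0$ by

$$
v^T\mathcal Wv'=\int_0^\infty (u^v)^TMu^{v'}dt .
$$

Thus $J_{\rm e}=\xi(0)^T\mathcal W\xi(0)$. The bound in part (a) below is the topology-free bound of [3], written for (3).

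**Theorem 1.**

*(a) If $u$ is square integrable and $\Pi y\to0$, then $\Pi\xi\to0$. Under (II), every such input satisfies $J_{\rm e}\ge|\Pi\xi(0)|_P^2$. Condition (II) holds whenever an admissible protocol exists.*

*(b) If topology $i$ has a directed spanning tree and protocol (2) is admissible for $\kappa\equiv i$, then $J_{\rm e}\ge|\Pi_i\xi(0)|_P^2$ for this signal.*

*(c) For every admissible protocol (7), $v^T\mathcal WA_1v=0$ for all $v\in(\ker C_1)^N$.*

*Proof:* (a) Choose $F_1$ such that $A_1-F_1C_1$ is Hurwitz. By (3),

$$
\Pi\dot\xi=(A_1-F_1C_1)\Pi\xi+F_1\Pi y+(B_1-F_1D)\Pi u .
$$

One forcing term tends to zero and the other is square integrable, so $\Pi\xi\to0$. If this happens from every initial state, all uncontrollable modes must decay, which is (II). Integrating (5) with $\varepsilon=0$, $\eta=\Pi\xi$ and $v=\Pi u$ gives

$$
J_{\rm e}\ge\int_0^\infty|\Pi u|_M^2\,dt\ge|\Pi\xi(0)|_P^2 .
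$$

(b) The vector $\bar z=(\pi_i^T\otimes I)z$ satisfies $E_o\dot{\bar z}=(A_o+B_oK_u)\bar z$ and $E_o\bar z(0)=0$. By Lemma 1, $\bar z\equiv0$, so $u=\Pi_iu$. Now integrate (5) with $\varepsilon=0$, $\eta=\Pi_i\xi$ and $v=u$, noting that $\eta\to0$ by (a).

(c) Write the closed loop as $\mathcal E\dot\sigma=\mathcal A\sigma$, where $\sigma$ consists of $\xi$, the static agent states and $z$. Let $\sigma_0=(v,0,0)$. Since $C_1v=0$, we have $\mathcal A\sigma_0=(A_1v,0,0)\in\operatorname{im}\mathcal E$. Hence the solution with $\xi(0)=v$ starts at $\sigma_0$, and $u^v(0)=0$.

Its derivative is also a solution, with $\mathcal E\dot\sigma(0)=(A_1v,0,0)$. By uniqueness, $u^{A_1v}=\dot u^v$. Both $u^v$ and $\dot u^v$ are square integrable, so $u^v\to0$. Therefore

$$
v^T\mathcal WA_1v=\int_0^\infty(u^v)^TM\dot u^v\,dt=\tfrac12\Big[\,|u^v|_M^2\Big]_0^\infty=0 .\qquad∎
$$

For the design, we use gains of the form

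$$
K_u=[K_\varepsilon,\ 0]\,U_2^{-1},\qquad K_z=-U_1^{-1}\begin{bmatrix}F\\0\end{bmatrix},\qquad\varepsilon>0. \tag{8}
$$

Let $\zeta_m$ be the dynamic part of $U_2^{-1}z_m$. The algebraic equations say that the static parts of both $U_2^{-1}x_{om}$ and $U_2^{-1}z_m$ equal $-B_2K_\varepsilon\zeta_m$. The closed loop is therefore regular and impulse-free for every topology, and $z(0)=0$. With $e=\xi-\zeta$, it becomes

$$
\begin{aligned}
\dot e&=A_1e-L_{\kappa(t)}FC_1e,& e(0)&=\xi(0),\\
\dot\zeta&=A_\varepsilon\zeta+L_{\kappa(t)}FC_1e,&\zeta(0)&=0,\qquad u=K_\varepsilon\zeta .
\end{aligned}\tag{9}
$$

**Lemma 3.** *The gains (8) are admissible if $\Pi e$ is square integrable for every signal and initial state. If some $\pi$ satisfies $\pi^T\mathbf 1=1$ and $\pi^TL_i=0$ for all $i$, then, with $\hat\Pi=I_N-\mathbf 1\pi^T$,*

$$
J_{\rm e}\le|\hat\Pi\xi(0)|_{P_\varepsilon}^2+\int_0^\infty|\hat\Pi e|_{G_\varepsilon}^2\,dt. \tag{10}
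$$

*Proof:* Since $L_i=L_i\Pi$ and $A_\varepsilon$ is Hurwitz, (9) shows that $\Pi\dot e$, $\zeta$ and $\dot\zeta$ are square integrable whenever $\Pi e$ is. Then $\Pi e\to0$, $\zeta\to0$ and $J_{\rm e}<\infty$, which proves admissibility.

For the second claim, (9) gives $\hat\Pi\zeta=\zeta$. Hence $\eta=\hat\Pi\xi$ satisfies $\dot\eta=A_1\eta+B_1u$ and $u-K_\varepsilon\eta=-K_\varepsilon\hat\Pi e$. Integrating (5) yields (10). ∎

## IV. Switching connected communication topology cases

In this section every topology has a directed spanning tree. The class of signals consists of all signals with a given dwell time $T_{\rm d}>0$. If all $\pi_i$ coincide, $T_{\rm d}=0$ is also allowed, which means arbitrary switching. Put

$$
\mu=N\max_{i\in\chi}|\pi_i|^2 .
$$

Let $\Phi_g(t,s)$ be the transition matrix of $\dot p=-gL_{\kappa(t)}p$. We need a uniform version of a standard consensus estimate (cf. [13]).

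**Lemma 4.** *There are $c_0,\beta>0$ such that $\|\Pi\Phi_g(t,s)\|\le c_0\mathrm e^{-\beta g(t-s)}$ for all $g>0$, all $t\ge s$ and all signals, with or without a dwell time.*

*Proof:* By rescaling time, we may take $g=1$. Choose $d$ larger than all diagonal entries of the Laplacians. The matrices $S_i=dI-L_i$ are nonnegative and have positive diagonals. With $k=N^2$, the Peano–Baker series gives the entrywise bound

$$
\Phi_1(s+1,s)\ge\mathrm e^{-d}\int_{s<\tau_1<\dots<\tau_k<s+1}S_{\kappa(\tau_k)}\cdots S_{\kappa(\tau_1)}\,d\tau_1\cdots d\tau_k .
$$

In each product, some vertex $j$ is the root of a spanning tree for at least $N$ factors. As the factors are applied, the support of column $j$ never shrinks, and it grows at each of these factors until it is full. Thus each of the finitely many possible products has a column whose entries are all at least some fixed $\theta_0>0$.

The integration domain has volume $1/k!$, and one index $j$ serves on at least a fraction $1/N$ of it. So the stochastic matrix $\Phi_1(s+1,s)$ has a column bounded below by $\theta=\mathrm e^{-d}\theta_0/(Nk!)$. It therefore contracts $\max_mp_m-\min_mp_m$ by the factor $1-\theta$. This quantity is nonincreasing in time and equivalent to $|\Pi p|$, which proves the claim. ∎

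We first treat the formulation of [1], in which only the initial outputs are known. Let $\mathcal Y\subseteq(\operatorname{im}C_1)^N$ be nonempty with $\Pi\mathcal Y$ bounded. It may be a single point. Put

$$
\mathcal X_{\mathcal Y}=\{\xi:\ C_1\xi\in\mathcal Y\}.
$$

Let $H$ be the spectral projector of $A_1$ for the eigenvalues with nonnegative real part, and let $F_0=HC_1^+$. Condition (III) says that $\ker C_1\subseteq\ker H$, and it implies $F_0C_1=H$. Lemma 2 gives $P=H^TPH$. Hence, under (II) and (III),

$$
P=C_1^TP_yC_1,\qquad P_y:=F_0^TPF_0. \tag{11}
$$

**Theorem 2.** *Assume (I), and let the topologies and signals be as specified at the start of this section. System (1) is limited-budget output consensualizable on $\mathcal X_{\mathcal Y}$ by protocol (2) if and only if (II) and (III) hold and*

$$
J_{\rm e}^*>\max_{i\in\chi}\ \sup_{y^0\in\mathcal Y}|\Pi_iy^0|_{P_y}^2. \tag{12}
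$$

*In this case, one can use (8) with $F=gF_0$, taking first $\varepsilon$ small and then $g$ large. For $\mathcal Y=\{y^0\in(\operatorname{im}C_1)^N:|\Pi y^0|^2\le\rho\}$, condition (12) is*

$$
J_{\rm e}^*>\mu\rho\,\lambda_{\max}(P_y). \tag{13}
$$

*Proof: Necessity.* Theorem 1(a) gives (II). Fix a signal, a state $\xi^0\in\mathcal X_{\mathcal Y}$ and a vector $v\in\ker C_1$, and let $w=(v,0,\dots,0)$. The whole line $\xi^0+\mathbb Rw$ lies in $\mathcal X_{\mathcal Y}$. The energy is bounded on this line, so $w^T\mathcal Ww=0$ and $u^w=0$. Theorem 1(a), applied to $\xi(0)=w$, now gives $\mathrm e^{A_1t}v\to0$. This proves (III).

All constant signals belong to the class. Theorem 1(b) and (11) therefore give (12).

*Sufficiency.* Take any initial state, and put $y^0=C_1\xi(0)$ and $p=He$. Since $FC_1=gH$ and $H$ commutes with $A_1$, (9) gives

$$
p(t)=\Phi_g(t,0)\,\mathrm e^{A_1t}F_0y^0,\qquad
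e-p=\mathrm e^{A_1t}(I-H)\xi(0),\qquad
\dot\zeta=A_\varepsilon\zeta+gL_{\kappa(t)}p. \tag{14}
$$

This separation of first-order consensus from the free motion is the device used in [8]. The term $e-p$ decays exponentially. For $g\ge\max\{1,2\|A_1\|/\beta\}$, Lemma 4 and $\Pi\Phi_g=\Pi\Phi_g\Pi$ yield

$$
|\Pi p(t)|\le c_0\|F_0\|\,\mathrm e^{-\beta gt/2}\,|\Pi y^0|. \tag{15}
$$

By Lemma 3, the gains are admissible.

To estimate the energy, let $i=\kappa(0)$ and $\omega=\zeta+\Pi_ip$. Using $\dot p=A_1p-gL_{\kappa(t)}p$, we obtain

$$
\dot\omega=A_\varepsilon\omega-B_1K_\varepsilon\Pi_ip+g\,\mathbf 1\pi_i^TL_{\kappa(t)}p,\qquad\omega(0)=\Pi_iF_0y^0. \tag{16}
$$

Below, $c$ denotes constants that may depend on $\varepsilon$ and $T_{\rm d}$, but not on $g$, $\kappa$ or $y^0$. By (15),

$$
\|\Pi_ip\|_{L^1}\le cg^{-1}|\Pi y^0|,\qquad\|\Pi_ip\|_{L^2}\le cg^{-1/2}|\Pi y^0| .
$$

The last term of (16) vanishes identically if all $\pi_i$ coincide. Otherwise it vanishes on $[0,T_{\rm d})$, so by (15) its $L^1$ norm is at most $c\,\mathrm e^{-\beta gT_{\rm d}/2}|\Pi y^0|$.

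Convolution with $\mathrm e^{A_\varepsilon t}$ is bounded from $L^1$ to $L^2$. Since $\zeta=\omega-\Pi_ip$, it follows that

$$
\big\|\zeta-\mathrm e^{A_\varepsilon t}\Pi_iF_0y^0\big\|_{L^2}\le cg^{-1/2}|\Pi y^0| .
$$

Identity (5) with $v=K_\varepsilon\eta$ gives $\int_0^\infty|K_\varepsilon\mathrm e^{A_\varepsilon t}\eta_0|_M^2dt\le|\eta_0|_{P_\varepsilon}^2$. Consequently,

$$
\sqrt{J_{\rm e}}\le|\Pi_iF_0y^0|_{P_\varepsilon}+cg^{-1/2}|\Pi y^0| .
$$

Because $\Pi\mathcal Y$ is bounded, the first term converges to $|\Pi_iy^0|_{P_y}$ as $\varepsilon\downarrow0$, uniformly in $y^0\in\mathcal Y$ and $i\in\chi$. Under (12), choosing $\varepsilon$ small and then $g$ large meets the budget. Finally, (13) follows from (6), since $P_y$ vanishes on $(\operatorname{im}C_1)^\perp$. ∎

Theorem 2 covers all agents and topologies covered by [1, Theorem 2]. That criterion requires a nonsingular $R_x$ with $0\le\rho R_x^TE_o\le J_{\rm e}^*C_o^TC_o$, where $\rho=|\Pi y(0)|^2>0$. This forces $\ker C_o\subseteq\ker E_o$, and hence $\ker C_1=\{0\}$, which implies (III). For balanced topologies, Theorem 1(a) shows in addition that no inputs achieving output consensus can improve on (12).

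If (III) fails, no finite budget can be guaranteed from the initial outputs, and a bound on the initial states is needed. For $\Omega=\Omega^T>0$ and $\rho>0$, let

$$
\mathcal X_\Omega=\{\xi:\ |\Pi\xi|_\Omega^2\le\rho\}.
$$

**Theorem 3.** *Assume (I). Suppose that all topologies have directed spanning trees and the same vector $\pi_i=\pi$, and let $T_{\rm d}\ge0$. System (1) is limited-budget output consensualizable on $\mathcal X_\Omega$ by protocol (2) if and only if (II) holds and there exist $W=W^T\in\mathbb R^{r\times r}$ and $\gamma>0$ such that*

$$
W>P,\qquad A_1^TW+WA_1<\gamma C_1^TC_1,\qquad\mu\rho W<J_{\rm e}^*\Omega. \tag{17}
$$

*Moreover, if some admissible protocol (7) satisfies $\sup_{\mathcal X_\Omega}J_{\rm e}<J_{\rm e}^*$, then (II) holds and (17) is feasible with $\mu=1$. Thus, for balanced topologies, protocol (2) has the same threshold as the whole class (7).*

*Proof: Necessity.* Theorem 1(a) gives (II). Let $\mathcal W$ be the energy matrix for a constant signal, and put $\hat\Pi=I_N-\mathbf 1\pi^T$. By (6), there is a unit vector $a\perp\mathbf 1$ with $|\hat\Pi a|^2=\mu$. Define

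$$
W_1=\mu^{-1}(a\otimes I_r)^T\mathcal W(a\otimes I_r).
$$

Theorem 1(b) gives $W_1\ge P$. Theorem 1(c) gives $v^TW_1A_1v=0$ for $v\in\ker C_1$. The budget inequality at the states $a\otimes v$ with $v^T\Omega v=\rho$ gives $\mu\rho W_1<J_{\rm e}^*\Omega$.

Let $W_2>0$ be a strict Lyapunov matrix for a Hurwitz matrix $A_1-F_1C_1$. Then $A_1^TW_2+W_2A_1$ is negative definite on $\ker C_1$. For small $\theta>0$, the matrix $W=W_1+\theta W_2$ satisfies the first and third inequalities of (17), and $A_1^TW+WA_1$ is negative definite on $\ker C_1$.

Finsler's lemma states that a symmetric matrix that is negative definite on $\ker C_1$ is less than $\gamma C_1^TC_1$ for large $\gamma$. This gives the second inequality.

For a protocol (7), the same argument applies with $\mu=1$, any unit vector $a\perp\mathbf 1$, and Theorem 1(a) in place of Theorem 1(b).

*Sufficiency.* Choose $\varepsilon>0$ so small that $Y=W-P_\varepsilon>0$ and

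$$
\Lambda:=A_1^TY+YA_1+G_\varepsilon=A_1^TW+WA_1+\varepsilon I<\gamma C_1^TC_1, \tag{18}
$$

where the equality follows from (4). Let $H_Y$ be the projector with kernel $\ker C_1$ that is orthogonal for the inner product defined by $Y$. Use (8) with $F=gH_YC_1^+$, so that $FC_1=gH_Y$. This is a network version of the classical high-gain approximation of a reduced-order observer.

Put $\hat e=\hat\Pi e$, $p=H_Y\hat e$ and $q=\hat e-p$. Since $\hat\Pi L_i=L_i\hat\Pi=L_i$, (9) gives

$$
\dot p=-gL_{\kappa(t)}p+H_YA_1\hat e,\qquad\dot q=(I-H_Y)A_1\hat e. \tag{19}
$$

Each $q_m$ lies in $\ker C_1$, on which $\Lambda$ is negative definite, and $q^TYH_Y=0$. Hence there are $c_1,c_2>0$, independent of $g$ and $\kappa$, such that

$$
\begin{aligned}
\frac d{dt}|q|_Y^2+|\hat e|_{G_\varepsilon}^2
&=q^T\Lambda q+2q^T(YA_1+G_\varepsilon)p+|p|_{G_\varepsilon}^2\\
&\le-2c_1|\hat e|^2+c_2|p|^2 .
\end{aligned}\tag{20}
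$$

Since $p=\hat\Pi p$, variation of constants in (19) gives

$$
p(t)=\hat\Pi\Phi_g(t,0)p(0)+\int_0^t\hat\Pi\Phi_g(t,s)H_YA_1\hat e(s)\,ds .
$$

Now use $\hat\Pi=\hat\Pi\Pi$, Lemma 4 and Young's convolution inequality. For a constant $c_3$ independent of $g$, $\kappa$ and $t$,

$$
\int_0^t|p|^2ds\le\frac{c_3}{g}|\hat e(0)|^2+\frac{c_3}{g^2}\int_0^t|\hat e|^2ds. \tag{21}
$$

Let $g^2\ge c_2c_3/c_1$. Integrating (20), inserting (21) and using $|q(0)|_Y\le|\hat e(0)|_Y$, we obtain

$$
\int_0^\infty\big(|\hat e|_{G_\varepsilon}^2+c_1|\hat e|^2\big)dt\le|\hat e(0)|_Y^2+\frac{c_2c_3}{g}|\hat e(0)|^2 .
$$

In particular, $\Pi e=\Pi\hat e$ is square integrable, and the gains are admissible by Lemma 3. With $W_g=W+c_2c_3g^{-1}I$, (10) and (6) give

$$
J_{\rm e}\le|\hat\Pi\xi(0)|_{W_g}^2\le\mu|\Pi\xi(0)|_{W_g}^2 .
$$

For large $g$, we have $\mu\rho W_g<J_{\rm e}^*\Omega$, and the budget is met. ∎

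For balanced topologies, the second gain can be written explicitly. Choose $\underline\lambda>0$ with $L_i+L_i^T\ge2\underline\lambda\Pi$ for all $i$, and take

$$
F=\frac{\gamma}{2\underline\lambda}\,(W-P_\varepsilon)^{-1}C_1^T .
$$

Then (9) gives $\frac d{dt}|\hat e|_Y^2+|\hat e|_{G_\varepsilon}^2\le\hat e^T(\Lambda-\gamma C_1^TC_1)\hat e$. By (18) and Lemma 3, these gains are admissible and $J_{\rm e}\le|\Pi\xi(0)|_W^2$.

## V. Jointly connected communication topology cases

In this section the topologies are undirected and may be disconnected. Fix $T_{\rm c}\ge T_{\rm d}>0$. The class consists of all signals for which $[0,\infty)$ can be divided into windows $[t_{k-1},t_k)$, with $t_0=0$, such that:

- each window has length at most $T_{\rm c}$;
- each window consists of subintervals of length at least $T_{\rm d}$ on which $\kappa$ is constant;
- the union of the topologies in each window is connected.

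We assume that this class is nonempty.

Let $\Psi_i$ be the orthogonal projector onto $\ker L_i$. Following [9] and [10], define

$$
\delta=\max\|\Psi_{i_\ell}\cdots\Psi_{i_1}\Pi\|,
$$

where the maximum is over sequences of length $\ell\le T_{\rm c}/T_{\rm d}$ with connected union. A product of orthogonal projectors preserves the norm of a vector only if every factor fixes that vector. Here only zero is fixed by all factors. Since there are finitely many sequences, $\delta<1$.

Let $\alpha$ be the larger of zero and the largest real part of an eigenvalue of $A_1$. Put $P(t)=\mathrm e^{A_1^Tt}P\mathrm e^{A_1t}$. If $\delta\mathrm e^{\alpha T_{\rm c}}<1$, the following series converges, with the convention $0^0=1$:

$$
W_\delta=(1-\delta^2)\sum_{k=1}^\infty\delta^{2(k-1)}P(kT_{\rm c}-T_{\rm d}). \tag{22}
$$

The condition $\delta\mathrm e^{\alpha T_{\rm c}}<1$ is the convergence margin of [9] and [10]. What the next theorem adds to it is the budget.

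**Theorem 4.** *Assume (I), and consider the above class of signals. Conditions (II) and (III) are necessary for limited-budget output consensualizability on $\mathcal X_{\mathcal Y}$ by protocol (2). They are sufficient if $\delta\mathrm e^{\alpha T_{\rm c}}<1$ and*

$$
J_{\rm e}^*>\sup_{y^0\in\mathcal Y}|\Pi F_0y^0|_{W_\delta}^2. \tag{23}
$$

*Under (II) and (III), the right side of (23) is the exact threshold in each of the following cases.*

*(a) $A_1$ has no eigenvalue with positive real part. Then $W_\delta=0$, and every positive budget suffices.*

*(b) The switching set consists of the edgeless graph and connected graphs, and $T_{\rm c}\ge2T_{\rm d}$. Then $\delta=0$ and $W_\delta=P(T_{\rm c}-T_{\rm d})$.*

*Proof:* The proof that (II) and (III) are necessary in Theorem 2 used only one signal, so it applies here.

For sufficiency, use (8) with $F=gF_0$. Equations (14) still hold. Fix $\tau\in(0,T_{\rm d})$ and $\bar\delta\in(\delta,\mathrm e^{-\alpha T_{\rm c}})$. Let $\lambda_*$ be the smallest nonzero Laplacian eigenvalue over the switching set.

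The matrix $\Phi_g(t_k-T_{\rm d}+\tau,t_{k-1})$ is a product of one factor $\mathrm e^{-gL_is}$, with $s\ge\tau$, for each subinterval of window $k$. Each factor has norm at most one, commutes with $\Pi$, and is within $\mathrm e^{-g\lambda_*\tau}$ of $\Psi_i$. Hence, for large $g$,

$$
\|\Pi\Phi_g(t_k-T_{\rm d}+\tau,t_{k-1})\|\le\delta+\frac{T_{\rm c}}{T_{\rm d}}\mathrm e^{-g\lambda_*\tau}\le\bar\delta .
$$

Put $s_0=0$ and $s_k=kT_{\rm c}-T_{\rm d}$ for $k\ge1$. Let $\psi=1$ on $[0,s_1+\tau)$, and let $\psi=\bar\delta^k$ on $[s_k+\tau,s_{k+1}+\tau)$ for $k\ge1$. Since $t_k\le kT_{\rm c}$, every signal satisfies $\|\Pi\Phi_g(t,0)\|\le\psi(t)$. By (14) and $\bar\delta\mathrm e^{\alpha T_{\rm c}}<1$, the error $\Pi e$ is square integrable. The gains are thus admissible.

By (14), the input is unchanged when $\xi(0)$ is replaced by $H\xi(0)=F_0y^0$, and after this replacement $e=p$. Inequality (10) with $\hat\Pi=\Pi$ then gives

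$$
J_{\rm e}\le|\Pi F_0y^0|_{\widetilde W}^2,\qquad
\widetilde W=P_\varepsilon+\int_0^\infty\psi(t)^2\,\mathrm e^{A_1^Tt}G_\varepsilon\mathrm e^{A_1t}\,dt .
$$

By (4), $\frac{d}{dt}P(t)=\mathrm e^{A_1^Tt}G_0\mathrm e^{A_1t}$. As $\varepsilon\downarrow0$, $\tau\downarrow0$ and $\bar\delta\downarrow\delta$, dominated convergence and summation by parts yield

$$
\widetilde W\to P+\sum_{k=0}^\infty\delta^{2k}\big(P(s_{k+1})-P(s_k)\big)=W_\delta .
$$

Since $\Pi\mathcal Y$ is bounded, (23) allows us to choose these three parameters, and then $g$, so that the budget is met.

In case (a), $\alpha=0$, and Lemma 2 gives $P=0$.

In case (b), every window contains a connected graph, so $\delta=0$. The class contains a signal that is edgeless on $[0,T_{\rm c}-T_{\rm d})$. For any admissible gains, $z$ and $u$ vanish on this interval by Lemma 1. Applying Theorem 1(a) from time $T_{\rm c}-T_{\rm d}$, and using $P(t)=H^TP(t)H$, gives

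$$
J_{\rm e}\ge|\Pi\xi(0)|_{P(T_{\rm c}-T_{\rm d})}^2=|\Pi F_0y^0|_{W_\delta}^2 .
$$

Hence (23) is necessary. ∎

The hypotheses of [1, Theorem 3] imply that $\ker C_1=\{0\}$ and that $A_1$ is Lyapunov stable. All systems satisfying them fall under case (a). That case also allows Jordan blocks of any size on the imaginary axis.

## VI. Numerical examples

**Example 1** (*Constrained initial outputs*). Let $E_o=A_o=B_o=C_o=M=1$ and $|\Pi y^0|^2\le\rho$, with connected undirected graphs and 0–1 weights. By a Schur complement, the criterion of [1, Theorem 2] requires $0<R_x<1/2$, $R_z>0$ and

$$
2R_z-\frac34+\frac{\lambda_{\max}^2}{4R_x^2(1-2R_x)}<0,
$$

where $\lambda_{\max}\ge2$ is the largest Laplacian eigenvalue. Since $R_x^2(1-2R_x)\le1/27$, this would force $\lambda_{\max}<1/3$. That criterion therefore certifies no budget.

Here $P=P_y=2$, and Theorem 2 gives the threshold $2\rho$. As a direct check, take a fixed graph, $K_u=-2$ and $K_z=-g$. A Laplacian mode with eigenvalue $\lambda>1/g$ and unit initial value consumes $2g\lambda/(g\lambda-1)$, which decreases to $2$ as $g$ grows.

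If a directed path is added to the switching set and $T_{\rm d}>0$, then $\mu=N$ and the threshold becomes $2N\rho$. If the edgeless graph is added instead, as in Theorem 4(b), it becomes $2\rho\,\mathrm e^{2(T_{\rm c}-T_{\rm d})}$.

**Example 2** (*Constrained initial states*). Let $M=1$, $\Omega=I_2$ and

$$
E_o=\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\end{bmatrix},\quad
A_o=\begin{bmatrix}1&1&0\\0&1&0\\0&0&1\end{bmatrix},\quad
B_o=\begin{bmatrix}0\\1\\1\end{bmatrix},\quad
C_o=[1,\ 0,\ 1],
$$

with topologies as in Theorem 3. Then $P=\begin{bmatrix}8&4\\4&4\end{bmatrix}$, and $\ker C_1$ is spanned by $v=(0,1)^T$. Condition (III) fails, so the criteria of [1] cannot hold.

Put $\nu=J_{\rm e}^*/(\mu\rho)$ and $w=A_1v=(1,1)^T$. By Finsler's lemma, (17) reduces to $P<W<\nu I$ and $v^TWw<0$. Write $R=\nu I-P>0$ and $W=P+R^{1/2}ZR^{1/2}$ with $0<Z<I$. The infimum of $a^TZb$ over such $Z$ is $(a^Tb-|a||b|)/2$. Hence feasibility is equivalent to $\nu>\lambda_{\max}(P)=6+2\sqrt5$ together with

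$$
\nu+8<\sqrt{(\nu-4)(2\nu-20)} .
$$

The threshold is therefore

$$
(22+6\sqrt{13})\,\mu\rho\approx43.63\,\mu\rho .
$$

A centralized controller with access to all states needs only $(6+2\sqrt5)\rho\approx10.47\rho$. For balanced topologies, Theorem 3 shows that this gap is entirely due to linear time-invariant feedback from relative outputs. Neither more links nor a higher protocol order can reduce it.

## VII. Conclusions

For the protocol of [1] and finitely many topologies with directed spanning trees, the budget threshold was determined in two settings. For constrained initial outputs and a dwell time, it is given by (12). For ellipsoidal initial state disagreements and a common left null vector, it is given by (17), even under arbitrary switching. For jointly connected undirected topologies, the sufficient budget (23) was obtained within a known instability margin and proved exact in two cases.

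The exact threshold is not determined here for general jointly connected topologies with exponentially unstable agents, or for the setting of Theorem 3 with unequal left null vectors. As in [1], the energy counts only the control inputs, and the gain $K_z$ may grow without bound as the budget approaches the threshold.
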